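# Exact Form and Optimal Estimation of Nonparanormal Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments that would reveal how one variable drives another are often out of reach, and the effect must then be obtained from observational data. For nonparanormal systems, Mahmoudi and Wit (2016) expressed the causal effect as a series in the derivatives of the response transformation, and proved consistency of an estimator when the response is normal. We show that the series can diverge under their assumptions. We replace it by a single integral, valid for every response distribution for which the effect is defined. The integral leads to an estimator based on sample spacings. For continuous margins we bound its error in finite samples, without further smoothness or moment conditions on the response, and we prove a matching lower bound at each individual distribution. The difficulty is governed by the variance $s^2$ of the latent response under intervention. Even at a Gaussian distribution, the best rate for the interventional mean drops from $n^{-1/2}$ to $n^{-1/s^2+o(1)}$ once confounding makes $s^2>2$. We also obtain the minimax rates under moment constraints, up to constant factors.

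## 1 Introduction

Many scientific questions ask what would happen to a response if one of its causes were set from outside. When that experiment cannot be done, a causal graph allows the answer to be computed from the observational distribution (Pearl, 2009). In Gaussian systems the answer is a regression coefficient, which Maathuis et al. (2009) estimated consistently in high dimensions, up to Markov equivalence.

The nonparanormal family (Liu et al., 2009) keeps the Gaussian dependence structure and leaves the margins free. Harris and Drton (2013) showed that the equivalence class of the graph can then be learned from ranks. Nandy et al. (2017) estimated effects between the latent Gaussian variables, and Nazari and Arashi (2026) gave a Bernstein–von Mises theorem for such latent effects. On the scale of the measurements the effect is a nonlinear function. Mahmoudi and Wit (2016, Theorem 1) wrote it as a Taylor series, assuming an infinitely differentiable response transformation, and they estimated the first term. For general nonlinear systems, Ernest and Bühlmann (2015) estimate the interventional mean at rate $n^{-2/5}$. They require adjustment variables with bounded support and a joint density bounded away from zero, which excludes Gaussian covariates.

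This paper determines the effect on the measurement scale for an arbitrary response, together with the accuracy to which it can be estimated. The formula has a short proof, and most of the work lies in the matching error bounds. These bounds show that unknown margins can cost a power of $n$, even though the latent coefficient is estimable at rate $n^{-1/2}$.

We borrow several ideas. The interventional mean turns out to be a distortion functional, which for $s=1$ is that of Wang (2000). Bartl and Tangpi (2020) give rates for plug-in estimators of risk measures, and Chhor et al. (2026) study when related quantile-based estimators are root-$n$ consistent. Our linearization is the classical one for L-statistics (Shorack and Wellner, 1986), and our winsorization level follows Lugosi and Mendelson (2021). The loss of the parametric rate resembles that under weak overlap (Khan and Tamer, 2010). The form of our optimality statement comes from Dang et al. (2023), who treated the ordinary mean; see also Donoho and Liu (1991). Here the weights may be unbounded and must be estimated, and the competing distribution has to keep the same Gaussian copula.

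Section 2 fixes the terminology, and Section 3 derives the causal effect. Section 4 introduces the estimator and proves the upper and lower bounds. Section 5 evaluates them for particular types of data.

## 2 Interventions in causal graphs

Let $G$ be a causal directed acyclic graph (DAG) on $X_1,\dots,X_{p-1},Y$, and let $\mathrm{pa}(i)$ be the set of parents of $X_i$. An intervention on $X_i$ does not affect its parents, so we assume that $Y$ is not one of them. Then (Pearl, 2009)
$$
P\{Y\le y\mid \mathrm{do}(X_i=x)\}=\int P(Y\le y\mid x,x_{\mathrm{pa}(i)})\,dP(x_{\mathrm{pa}(i)}). \tag{1}
$$
The *interventional mean* $M(x)$ is the mean of (1), and the *causal effect* is $\mathrm{CE}(x)=M'(x)$. The effect can be defined only if $M$ is finite near $x$. Our theorems use the graph only through (1), so any valid adjustment set may replace $\mathrm{pa}(i)$.

## 3 Causal effect for arbitrary response distributions

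Throughout,
$$
(X_1,\dots,X_{p-1},Y)=(f_1(Z_1),\dots,f_{p-1}(Z_{p-1}),f_y(Z)),
$$
where $\mathbf Z=(Z_1,\dots,Z_{p-1},Z)\sim N(0,\Sigma)$ is Markov with respect to $G$ and $\Sigma$ is a positive definite correlation matrix. The $f_j$ are strictly increasing. The function $f_y$ is only nondecreasing, so the distribution function $F_y$ of $Y$ is arbitrary. We write $F_j$ for the distribution function of $X_j$, and $W$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$.

### 3.1 Closed expression of the causal effect

Let $\beta$ be the coefficient of $Z_i$ in the regression of $Z$ on $(Z_i,Z_{\mathrm{pa}(i)})$, and let $r=\mathrm{corr}(Z_i,Z)$. For $x$ in the range of $f_i$, put
$$
z=f_i^{-1}(x)=\Phi^{-1}(F_i(x)),\qquad m=\beta z,\qquad s^2=1-r^2+(\beta-r)^2. \tag{2}
$$
The difference $r-\beta$ is the confounding bias on the latent scale. Thus $s^2\le1$ without confounding, while confounding can make $s^2$ large. Define
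$$
g_0(u)=\Phi\Big(\frac{\Phi^{-1}(u)-m}{s}\Big),\qquad g_1(u)=\frac1s\,\phi\Big(\frac{\Phi^{-1}(u)-m}{s}\Big), \tag{3}
$$
extended to $[0,1]$ by continuity.

**Theorem 1.** *Under $\mathrm{do}(X_i=x)$ the response has the law of $f_y(m+sW)$, with distribution function $g_0\circ F_y$. If $\beta=0$, this law does not depend on $x$. If $\beta\neq0$, $f_i^{-1}$ is differentiable near $x$, and $M$ is finite near $x$, then*
$$
\mathrm{CE}(x)=\beta\,(f_i^{-1})'(x)\,\Psi,\qquad 
\Psi=\frac1s E[Wf_y(m+sW)]=\int_{\mathbb R} g_1(F_y(y))\,dy<\infty. \tag{4}
$$
*The mean $M$ is finite everywhere if $E|Y|^q<\infty$ for some $q>s^2$.*

*Proof.* Write $Z=\beta Z_i+\beta_{\mathrm{pa}}^TZ_{\mathrm{pa}(i)}+e$, with $e$ independent of the regressors. Conditioning on $(X_i,X_{\mathrm{pa}(i)})$ is the same as conditioning on $(Z_i,Z_{\mathrm{pa}(i)})$. Hence (1) is the law of $f_y(\beta z+\beta_{\mathrm{pa}}^TZ_{\mathrm{pa}(i)}+e)$. The random part of the argument equals $Z-\beta Z_i$, which is centred normal with variance $1-2\beta r+\beta^2=s^2$. The set $\{t:f_y(t)\le y\}$ is a half-line with endpoint $t_y=\Phi^{-1}(F_y(y))\in[-\infty,\infty]$. This gives the distribution function.

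Next,
$$
Ef_y(m+sW)=e^{-m^2/(2s^2)}\int e^{mt/s^2}f_y(t)\,s^{-1}\phi(t/s)\,dt .
$$
By hypothesis this Laplace transform converges absolutely on an open interval around $m$, so it can be differentiated under the integral. The derivative in $m$ is
$$
s^{-1}E[Wf_y(m+sW)]=s^{-1}E[W\{f_y(m+sW)-f_y(m)\}].
$$
The last integrand is nonnegative. By Tonelli's theorem its expectation equals
$$
\int_{f_y(m)}^\infty E[W1\{m+sW>t_y\}]\,dy-\int_{-\infty}^{f_y(m)}E[W1\{m+sW\le t_y\}]\,dy=\int_{\mathbb R}\phi\Big(\frac{t_y-m}{s}\Big)dy .
$$
The chain rule yields (4).

Finally, monotonicity gives $|f_y(t)|^q\,\Phi(-|t|)\le E|Y|^q$. Hence $|f_y(t)|\le C(1+|t|)^{1/q}e^{t^2/(2q)}$, which is integrable under $N(m,s^2)$ if $q>s^2$. ∎

If $f_y$ is absolutely continuous, Gaussian integration by parts (Stein, 1981) gives $\Psi=Ef_y'(m+sW)$. Once its two inner sums are carried out, the formula of Mahmoudi and Wit (2016) is (4) with $\Psi$ replaced by
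$$
\sum_{k\ge0}\frac{f_y^{(k+1)}(z_0)}{k!}\,E(m-z_0+sW)^k ,\qquad z_0\in\mathbb R. \tag{5}
$$
Here we read their residual variance $1-\rho^2$ as $\mathrm{var}(e)$. The two formulas agree when $f_y'$ equals its Taylor series and the expectation can be taken term by term. Infinite differentiability does not ensure this, even for the exponential margins of their simulation study.

**Proposition 1.** *Let $m\ne z_0$. If (5) converges, then the Taylor series of $f_y$ at $z_0$ has infinite radius of convergence. If $Y$ is exponential, (5) diverges.*

*Proof.* Let $a=m-z_0$ and $l=\lfloor k/2\rfloor$. The nonzero terms in the binomial expansion of $E(a+sW)^k$ have a common sign. Therefore $|E(a+sW)^k|\ge\min(1,|a|)\,s^{2l}(2l-1)!!$, and the $k$th root of this bound tends to infinity. The terms of a convergent series are bounded, so $|f_y^{(k+1)}(z_0)/k!|^{1/k}\to0$.

For a unit exponential, $f_y=-\log(1-\Phi)$ is real analytic. Convergence would make it the restriction of an entire function, and then the entire function $1-\Phi=e^{-f_y}$ would have no complex zero. Since $\Phi(t)=1-\Phi(-t)$, the function $\Phi$ would omit both $0$ and $1$. This contradicts Picard's theorem. ∎

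### 3.2 Special cases

Formula (4) gives the following expressions.

| Response | $\Psi$ |
|---|---|
| $N(a,\sigma^2)$ | $\sigma$ |
| Lognormal, $Y=e^{\sigma Z}$ | $\sigma\exp(\sigma m+\sigma^2s^2/2)$ |
| Uniform on $(0,1)$ | $(1+s^2)^{-1/2}\phi(m/\sqrt{1+s^2})$ |
| Integer valued | $\sum_{l\in\mathbb Z}g_1(F_y(l))$ |

The first row is Corollary 1 of Mahmoudi and Wit (2016). Their estimator targets (4) with $\Psi$ replaced by the constant $f_y'(0)$. By the next result, this target equals the causal effect on an interval only for a normal response.

**Corollary 1.** *If $\Psi$ is constant for $m$ in an open interval on which $Ef_y(m+sW)$ is finite, then $Y$ is normal or constant.*

*Proof.* On that interval $Ef_y(m+sW)=a+\sigma m$ for some $a$ and $\sigma$. Uniqueness of Laplace transforms gives $f_y(t)=a+\sigma t$ almost everywhere. ∎

## 4 SCE: spacing-based causal effect estimator

We observe $n$ independent copies of $(X_1,\dots,X_{p-1},Y)$. Fix $x$, an integer $d\ge0$, and numbers $\gamma>0$ and $\Lambda\ge1$. Let $\mathcal P(\Lambda)$ consist of the nonparanormal laws with continuous margins that satisfy the following conditions.

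- **(A1)** $|\mathrm{pa}(i)|\le d$, and the eigenvalues of $\Sigma$ are at least $1/\Lambda$.
- **(A2)** $|z|\le\Lambda$. On $[x-1/\Lambda,x+1/\Lambda]$ the density $F_i'$ exists, is at least $1/\Lambda$, and has Hölder norm of order $\gamma$ at most $\Lambda$.
- **(A3)** $M$ is finite near $x$, and $\Psi<\infty$.

The second part of (A3) follows from the first when $\beta\ne0$. In this section the positive constants $c,C,\varepsilon_0$ depend only on $d,\gamma,\Lambda$ and the kernel chosen below. In particular, they do not depend on $p$ or $F_y$. We write $a\asymp b$ for $cb\le a\le Cb$.

### 4.1 Winsorized estimator

For an error probability $\delta\in(0,1/8]$, set
$$
L=\log\frac{7(d+2)^2}{\delta},\quad \varepsilon=\frac Ln,\quad J=\log\frac1\varepsilon,\quad h=\varepsilon^{1/(2\gamma+1)},\quad N=\lceil 9L\rceil . \tag{6}
$$
Each latent correlation is the sine of $\pi/2$ times the corresponding Kendall's tau. As in Liu et al. (2012), we substitute the sample tau, and from the resulting correlations we compute $\hat\beta$, $\hat r$ and $\hat s$. Let $\hat z=\Phi^{-1}(\hat F_i(x))$, where $\hat F_i$ is the empirical distribution function, and let $\hat m=\hat\beta\hat z$.

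Let $\widehat{F_i'}(x)$ be the kernel density estimator with bandwidth $h$. The kernel is bounded, is supported in $[-1,1]$, integrates to one, and has vanishing moments of orders $1,\dots,\lceil\gamma\rceil-1$.

Define $\hat g_k$ by (3) with $(\hat m,\hat s)$ in place of $(m,s)$. In terms of the order statistics $Y_{(l)}$, our estimators are
$$
\begin{aligned}
\hat M(x)&=Y_{(N)}+\sum_{l=N}^{n-N}\{1-\hat g_0(l/n)\}(Y_{(l+1)}-Y_{(l)}),\\
\hat\Psi&=\sum_{l=N}^{n-N}\hat g_1(l/n)(Y_{(l+1)}-Y_{(l)}),\qquad
\mathrm{SCE}(x)=\hat\beta\,\frac{\widehat{F_i'}(x)}{\phi(\hat z)}\,\hat\Psi .
\end{aligned} \tag{7}
$$
They are set to zero if an ingredient is undefined.

To describe their error, let $Q$ be the left-continuous quantile function of $Y$, and put $\lambda(u)=\log\{u/(1-u)\}$ and $\bar u=\min(u,1-u)$. For $j\in\mathbb Z$ let $u_j=\lambda^{-1}(j)$ and $I_j=[u_j,u_{j+1})$. The interval $I_j$ has length $\asymp e^{-|j|}$, and $\bar u\asymp e^{-|j|}$ on it. Define
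$$
w_0=g_0(1-g_0),\qquad w_1=g_1,\qquad a_j=Q(u_{j+1})-Q(u_j)>0,\qquad b_{kj}=w_k(u_j)\,a_j ,
$$
and, for $k=0,1$,
$$
\Delta_k=\sum_{|j|>J}b_{kj}+\sqrt{\varepsilon V_k},\qquad V_k=\sum_{|j|\le J}e^{|j|}b_{kj}^2 . \tag{8}
$$
The first term comes from the tails that the sample barely reaches. The second is the sampling error over the remaining range. For the causal effect the relevant quantity is
$$
\Gamma=|\beta|\,(\Delta_1+h^\gamma\Psi).
$$

Let $\mathcal T$ be the set of sequences $\tau\in[0,1]^{\mathbb Z}$ with $\sum_{|j|\le J}e^{-|j|}\tau_j^2\le\varepsilon$. Every such sequence satisfies $\sum_{j\in\mathbb Z}e^{-|j|}\tau_j^2\le5\varepsilon$. Both of our bounds use the identity
$$
\Delta_k=\max_{\tau\in\mathcal T}\sum_j\tau_jb_{kj}. \tag{9}
$$
Indeed, the sum is at most $\Delta_k$ by the Cauchy–Schwarz inequality. Equality holds if $\tau_j=1$ for $|j|>J$ and $\tau_j=\sqrt{\varepsilon/V_k}\,e^{|j|}b_{kj}$ otherwise. The latter values are at most $\sqrt{\varepsilon e^{|j|}}\le1$.

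### 4.2 Consistency and error bound

We use three standard inequalities. Each holds with probability at least $1-2e^{-t}$.

- *Bernstein.* The mean of $n$ i.i.d. centred variables, bounded by $H$ and with variance at most $V$, is at most $\sqrt{2Vt/n}+Ht/n$ in absolute value.
- *Dvoretzky–Kiefer–Wolfowitz* (DKW; Massart, 1990). An empirical distribution function based on $n$ observations is uniformly within $\sqrt{t/(2n)}$ of the true one.
- *Hoeffding* (1963). A U-statistic of order two with kernel in $[-1,1]$ is within $\sqrt{2t/\lfloor n/2\rfloor}$ of its mean.

We begin with the weights.

**Proposition 2.** *Let $(g,w)$ be $(g_0,w_0)$ or $(g_1,w_1)$, and let $u=\Phi(t)$. The following bounds hold for all $u\in(0,1)$, uniformly for $(m,s)$ in a compact subset of $\mathbb R\times(0,\infty)$.*

*(a) $|g'(u)|+|w'(u)|\le Cw(u)/\bar u$ and $|g''(u)|\le Cw(u)/\bar u^2$.*

*(b) $g_0'(u)\ge cw_0(u)/\bar u$. If $|t-m|\ge1$, then $-\mathrm{sgn}(t-m)\,g_1'(u)\ge cw_1(u)/\bar u$.*

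*(c) The derivatives of $g(u)$ and $w(u)$ in $m$ and $s$ are at most $Cw(u)\log(1/\bar u)$ in absolute value.*

*Proof.* Put $\zeta=(t-m)/s$ and $T=1+|t|\asymp1+|\zeta|$. The Mills ratio bound $\Phi(-|t|)\asymp\phi(t)/(1+|t|)$ gives
$$
\phi(t)\asymp T\bar u,\qquad \phi(\zeta)\asymp Tw_0(u),\qquad T^2\asymp\log(1/\bar u). \tag{10}
$$
We have $\partial_\zeta g_0=\phi(\zeta)$ and $\partial_\zeta g_1=-\zeta w_1$. Hence $|\partial_\zeta w|\le|\partial_\zeta g|\le CTw$ and $|\partial^2_\zeta g|\le CT^2w$. Furthermore,
$$
\frac{d\zeta}{du}=\frac1{s\phi(t)}\asymp\frac1{T\bar u},\qquad \Big|\frac{d^2\zeta}{du^2}\Big|=\frac{|t|}{s\phi(t)^2}\le\frac C{T\bar u^2},\qquad |\partial_m\zeta|+|\partial_s\zeta|\le CT .
$$
All the claims now follow from the chain rule. For (b) we also use that $|\zeta|\asymp T$ when $|t-m|\ge1$. ∎

By (a), $\log w$ is Lipschitz as a function of $\lambda$. Thus
$$
|\lambda(v)-\lambda(u)|\le C\quad\Longrightarrow\quad w(v)\asymp w(u)\ \text{ and }\ \bar v\asymp\bar u . \tag{11}
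$$
Let $\mu$ be the image of Lebesgue measure under $F_y$, restricted to $(0,1)$. Then $\mu(I_j)=a_j$, so $\sum_jb_{kj}\asymp\int w_k\,d\mu$. For $k=1$ this integral is $\Psi$. For $k=0$ it is finite exactly when (1) has a finite mean. Both sums are therefore finite under (A3), and $\Delta_1\le C\Psi$.

**Proposition 3.** *Let $G_n$ be the empirical distribution function of $n$ independent uniform variables, and let $L\ge4$ and $\varepsilon=L/n\le1/2$. With probability at least $1-16e^{-L}$,*
$$
|G_n(u)-u|\le7\,\varepsilon^{1/3}\bar u^{2/3}\qquad\text{whenever }\bar u\ge\varepsilon. \tag{12}
$$

*Proof.* For an integer $l\ge0$ with $b=2^l\varepsilon\le1$, put $t=2^{l/3}L\le nb$ and $S=nG_n(b)$. Bernstein's inequality gives $|S-nb|\le\sqrt{2nbt}+t$, and hence $S\le4nb$. Conditionally on $S$, the observations in $[0,b]$ are uniform there, so DKW gives $|nG_n(u)-Su/b|\le\sqrt{St/2}$ for all $u\le b$. Thus, with probability at least $1-4e^{-t}$,
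$$
\sup_{u\le b}|G_n(u)-u|\le4\sqrt{bt/n}=4\varepsilon^{1/3}b^{2/3}.
$$
Since $2^{l/3}\ge1+l/4$, the failure probabilities sum to at most $8e^{-L}$. For $u\in[\varepsilon,1/2]$ choose $b\in[u,2u)$. The case $u\ge1/2$ is symmetric. ∎

**Theorem 2.** *Let $P\in\mathcal P(\Lambda)$ and $\varepsilon\le\varepsilon_0$. With probability at least $1-\delta$,*
$$
|\hat M(x)-M(x)|\le C\Delta_0,\qquad |\mathrm{SCE}(x)-\mathrm{CE}(x)|\le C(\Gamma+\sqrt\varepsilon\,\Psi).
$$
*With $\delta=1/n$, both estimators are consistent at every $P\in\mathcal P(\Lambda)$.*

Since $\sqrt\varepsilon=h^{\gamma+1/2}$, the second bound is of order $\Gamma$ as soon as $|\beta|\ge\sqrt h$.

*Proof.* We first treat the finite-dimensional parameters. We then split the remaining error into a linear term and a remainder.

*Step 1: parameters.* By (A1), $|\beta|\le\sqrt\Lambda$ and $\Lambda^{-1/2}\le s\le1+\sqrt\Lambda$, so Proposition 2 applies. Use Hoeffding's inequality for the at most $\binom{d+2}2$ Kendall coefficients, and DKW for $\hat F_i(x)$, with $t=L$. The quantities $\beta,z,m,s$ are Lipschitz functions of these inputs in a fixed neighbourhood of their true values.

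The density estimator has bias at most $Ch^\gamma$ by Taylor's theorem. By Bernstein's inequality its random error is at most $C(\sqrt{\varepsilon/h}+\varepsilon/h)$. Hence, outside an event of probability at most $\{(d+1)(d+2)+4\}e^{-L}$,
$$
|\hat\beta-\beta|+|\hat z-z|+|\hat m-m|+|\hat s-s|\le C\sqrt\varepsilon,\qquad |\widehat{F_i'}(x)-F_i'(x)|\le Ch^\gamma . \tag{13}
$$

*Step 2: representation.* Write the responses as $Q(U_1),\dots,Q(U_n)$ with independent uniform $U_l$, and work on the event where (12) and (13) hold. The empirical distribution function of the responses is $G_n\circ F_y$. Put $v(u)=0$ if $G_n(u)<N/n$, put $v(u)=1$ if $G_n(u)>1-N/n$, and put $v(u)=G_n(u)$ otherwise.

Then $\hat M(x)$ is the mean of the distribution function $\hat g_0\circ v\circ F_y$, and $\hat\Psi=\int\hat g_1(v(u))\,\mu(du)$. So $M(x)-\hat M(x)$ and $\hat\Psi-\Psi$ are the cases $k=0$ and $k=1$ of
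$$
\int\{\hat g_k(v(u))-g_k(u)\}\,\mu(du). \tag{14}
$$
We drop the index $k$. Let $B=14^3$ and take $\varepsilon_0\le1/(3B)$.

If $\bar u\ge B\varepsilon$, then (12) gives $|G_n(u)-u|\le\bar u/2$. Since $N/n\le10\varepsilon$, it follows that $v(u)=G_n(u)$.

If $u<B\varepsilon$, then $G_n(u)\le3B\varepsilon/2$. Moreover $G_n(\varepsilon)\le8\varepsilon<N/n$. So either $v(u)=0$, or both $u$ and $v(u)$ lie in $[\varepsilon,3B\varepsilon/2]$. The upper tail is symmetric. In all cases,
$$
v(u)\in(0,1)\quad\Longrightarrow\quad \overline{v(u)}\ge\varepsilon\ \text{ and }\ |\lambda(v(u))-\lambda(u)|\le C. \tag{15}
$$

*Step 3: remainder.* Let $u\in I_j$ and $v=v(u)$. If $v\in\{0,1\}$, then $\hat g(v)=g(v)$. Otherwise, by Proposition 2(c), (13) and (15), $\log w(v)$ changes by at most $C\sqrt\varepsilon\log(1/\varepsilon)\le1$ along the segment from $(m,s)$ to $(\hat m,\hat s)$. Using (c) again, together with (11), we get
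$$
|\hat g(v)-g(v)|\le Cw(u_j)\min\{1,\sqrt\varepsilon(1+|j|)\}.
$$
We also have
$$
\big|g(v)-g(u)-1\{\bar u\ge B\varepsilon\}\,g'(u)(G_n(u)-u)\big|\le Cw(u_j)\min\{1,(\varepsilon e^{|j|})^{2/3}\}.
$$
For $\bar u\ge B\varepsilon$ this is Taylor's theorem, with Proposition 2(a), (11) and (12). For $\bar u<B\varepsilon$ the minimum is at least $c$, so it suffices to show $|g(v)-g(u)|\le Cw(u)$. If $v\in(0,1)$, this follows from (a) and (15). If not, $v$ is the endpoint nearest to $u$, and it follows from the definition of $w$ because $c\le g_0(1/2)\le1-c$.

Both sequences of minima lie in $C\mathcal T$, since
$$
\sum_je^{-|j|}(1+|j|)^2\le C\qquad\text{and}\qquad\varepsilon^{4/3}\sum_{|j|\le J}e^{|j|/3}\le C\varepsilon .
$$
By (9), these two error terms contribute at most $C\Delta$ to (14).

*Step 4: linear term.* What is left of (14) is the mean of $n$ independent copies of the centred variable
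$$
\xi=\int_{\bar u\ge B\varepsilon}g'(u)\,(1\{U\le u\}-u)\,\mu(du).
$$
Only intervals $I_j$ with $|j|\le J$ meet the domain of integration. By (a) and Cauchy–Schwarz,
$$
|\xi|\le C\sum_{|j|\le J}e^{|j|}b_j\le C\sqrt{V/\varepsilon}.
$$
The covariance of $1\{U\le u\}$ and $1\{U\le u'\}$ equals $\sqrt{u(1-u)u'(1-u')}\,e^{-|\lambda(u)-\lambda(u')|/2}$. Therefore
$$
\mathrm{var}\,\xi\le C\sum_{|j|,|l|\le J}(e^{|j|/2}b_j)(e^{|l|/2}b_l)\,e^{-|j-l|/2}\le CV .
$$
Bernstein's inequality bounds the linear term by $C\sqrt{\varepsilon V}$, with probability at least $1-2e^{-L}$ for each $k$.

*Step 5: conclusion.* The total failure probability is at most $\{(d+1)(d+2)+24\}e^{-L}\le\delta$. On the remaining event, $|\hat M(x)-M(x)|\le C\Delta_0$ and $|\hat\Psi-\Psi|\le C\Delta_1$. In particular $\hat\Psi\le C\Psi$. Since $(f_i^{-1})'(x)=F_i'(x)/\phi(z)$, (13) gives
$$
|\mathrm{SCE}(x)-\mathrm{CE}(x)|\le C\big(|\hat\beta-\beta|\,\hat\Psi+|\beta|\,|\hat\Psi-\Psi|+|\beta|h^\gamma\Psi\big)\le C(\Gamma+\sqrt\varepsilon\,\Psi).
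$$
Finally, $\Delta_k\le\sum_jb_{kj}\min\{1,\sqrt{\varepsilon e^{|j|}}\}$, which tends to zero with $\varepsilon$ by dominated convergence. ∎

### 4.3 Optimality

No lower bound can hold at one distribution alone, because a constant estimator may be exactly right there. We show that every distribution has a close competitor such that no estimator improves on Theorem 2 at both. The estimator may know $G$, $\Sigma$ and $z$.

**Theorem 3.** *Let $P\in\mathcal P(\Lambda)$ and $\varepsilon\le\varepsilon_0$. Let $(\vartheta,R)$ be $(M(x),\Delta_0)$ or, if $\beta\ne0$, $(\mathrm{CE}(x),\Gamma)$. There is $\tilde P\in\mathcal P(2\Lambda)$, with the same $\Sigma$ and $z$, such that:*

*(i) $\tilde F_y$ and $1-\tilde F_y$ are within a factor $2$ of $F_y$ and $1-F_y$, respectively, and $R(\tilde P)\asymp R(P)$;*

*(ii) $\tilde f_y$ is infinitely differentiable if $f_y$ is;*

*(iii) every estimator $\hat\vartheta$ satisfies*
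$$
\max_{P'\in\{P,\tilde P\}}(P')^n\big\{|\hat\vartheta-\vartheta(P')|\ge cR(P')\big\}>\delta .
$$

*Proof.* We bound the divergence caused by changing one margin, and then change the margin of either $Y$ or $X_i$. Below, $\alpha>0$ is a sufficiently small constant.

*Step 1: changing a margin.* Let $\psi$ be bounded and continuously differentiable, with $|\psi'|\le1/2$. For one coordinate $l$, possibly the response, replace $f_l$ by $\tilde f_l=f_l\circ(\mathrm{id}+\psi)^{-1}$. This changes the value $\Phi(t)$ of the marginal distribution function into $\Phi(t+\psi(t))$.

Let $\mathbf Z^\psi$ be $\mathbf Z$ with $\psi(Z_l)$ added to coordinate $l$. Then $P$ and $\tilde P$ are the laws of $\tilde f(\mathbf Z^\psi)$ and $\tilde f(\mathbf Z)$. With $\Omega=\Sigma^{-1}$, data processing and a change of variables give
$$
\mathrm{KL}(P\|\tilde P)\le E\big[\psi(Z_l)(\Omega\mathbf Z)_l+\tfrac12\Omega_{ll}\psi(Z_l)^2-\log\{1+\psi'(Z_l)\}\big].
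$$
By integration by parts the first term has mean $E\psi'(W)$. Also $\Omega_{ll}\le\Lambda$, and $a-\log(1+a)\le a^2$ for $|a|\le1/2$. Hence
$$
\mathrm{KL}(P\|\tilde P)\le E\psi'(W)^2+\Lambda E\psi(W)^2. \tag{16}
$$
In both constructions below this is at most $C\alpha^2\varepsilon$. Since $L\le C\log\{1/(4\delta)\}$, a small $\alpha$ gives $n\,\mathrm{KL}(P\|\tilde P)<\log\{1/(4\delta)\}$.

The Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) states that $P^n(A)+\tilde P^n(A^c)\ge\frac12e^{-n\mathrm{KL}(P\|\tilde P)}$ for every event $A$. The right side exceeds $2\delta$. So under one of the two laws, $\hat\vartheta$ errs by at least $|\vartheta(P)-\vartheta(\tilde P)|/2$ with probability greater than $\delta$. It remains to make this gap at least $cR(P)$ while ensuring (i) and (ii).

*Step 2: the margin of $Y$.* Let $\tau$ attain (9), with $k=0$ for the mean and $k=1$ for the effect. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and zero outside $(-1,2)$. For signs $\sigma_j\in\{-1,0,1\}$ chosen below, put
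$$
\psi(t)=\alpha\sum_j\sigma_j\tau_j(1+|j|)^{-1/2}\,\chi\big(\lambda(\Phi(t))-j\big).
$$
This function is smooth, which gives (ii). If $u=\Phi(t)\in I_j$, only the indices $j-1,j,j+1$ contribute, and (10) gives $(\lambda\circ\Phi)'(t)\asymp1+|t|\asymp(1+|j|)^{1/2}$. Thus
$$
(1+|t|)|\psi(t)|+|\psi'(t)|\le C\alpha(\tau_{j-1}+\tau_j+\tau_{j+1}).
$$
So (16) is at most $C\alpha^2\sum_je^{-|j|}\tau_j^2\le C\alpha^2\varepsilon$. For $\tilde u=\Phi(t+\psi(t))$ we also have
$$
|\lambda(\tilde u)-\lambda(u)|\asymp(1+|j|)^{1/2}|\psi(t)|. \tag{17}
$$

For small $\alpha$ the left side of (17) is at most $\log2$, which gives the factor $2$ in (i). Condition (A3) is preserved, by (11) applied at each point near $x$, and $\tilde\Psi\asymp\Psi$. Moreover $\tilde a_j\le a_{j-1}+a_j+a_{j+1}$, and likewise with the two laws exchanged. A member of $\mathcal T$ shifted by one index lies in $C\mathcal T$, so (9) and (11) give $\tilde\Delta_k\asymp\Delta_k$. This proves (i).

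For the mean, take all $\sigma_j=1$. By (17), (11) and Proposition 2(b), $g_0(\tilde u)-g_0(u)\ge c\alpha\tau_jw_0(u_j)$ on $I_j$. Integrating against $\mu$ gives $M(x)-\tilde M(x)\ge c\alpha\Delta_0$, as required.

For the effect, take $\sigma_j=\mathrm{sgn}(j)1\{|j|\ge j_0\}$. Choose the constant $j_0\ge3$ so large that $|t|\ge|m|+1$ wherever $\psi(t)\neq0$. Then $\psi$ moves $t$ away from $m$, and the same argument gives $g_1(u)-g_1(\tilde u)\ge c\alpha|\sigma_j|\tau_jw_1(u_j)$ on $I_j$. Hence
$$
\Psi-\tilde\Psi\ge c\alpha S,\qquad S=\sum_{|j|\ge j_0}\tau_jb_{1j}.
$$
For $|j|<j_0$ we have $\tau_j\le C\sqrt\varepsilon\le Ch^\gamma$. Therefore $\Gamma\le C|\beta|(S+h^\gamma\Psi)$. Since $F_i'(x)/\phi(z)\ge c$, the two effects differ by at least $c\Gamma$ if $S\ge h^\gamma\Psi$.

*Step 3: the margin of $X_i$.* If $S<h^\gamma\Psi$, then $\Gamma\le C|\beta|h^\gamma\Psi$. In this case we leave $f_y$ unchanged and use the usual bump perturbation of a density. Take a smooth $\chi_1$ supported in $(-1,1)$ with $\chi_1(0)=0$ and $\chi_1'(0)=1$, and put
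$$
\tilde F_i(x')=F_i(x')+\alpha h^{\gamma+1}\chi_1\{(x'-x)/h\}.
$$
For small $\alpha$ and $\varepsilon_0$ this is a distribution function satisfying (A2) with $2\Lambda$. The values of $z$, $\Psi$ and $\Gamma$ are unchanged, while $\tilde F_i'(x)=F_i'(x)+\alpha h^\gamma$. The effect therefore changes by $\alpha|\beta|h^\gamma\Psi/\phi(z)\ge c\Gamma$.

This change corresponds to $\psi(t)=\Phi^{-1}(\tilde F_i(f_i(t)))-t$. That function vanishes outside an interval of length $Ch$ around $z$. On the interval, $|\psi|\le C\alpha h^{\gamma+1}$ and
$$
1+\psi'(t)=\frac{\tilde F_i'(f_i(t))}{F_i'(f_i(t))}\cdot\frac{\phi(t)}{\phi(t+\psi(t))},
$$
so $|\psi'|\le C\alpha h^\gamma$. Thus (16) is at most $C\alpha^2h^{2\gamma+1}=C\alpha^2\varepsilon$. ∎

Theorems 2 and 3 give an exact criterion for the parametric rate of the interventional mean. By (8) and Cauchy–Schwarz, $\Delta_0=O(\sqrt\varepsilon)$ if and only if $\sum_je^{|j|}b_{0j}^2<\infty$.

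## 5 Rates for particular types of data

We now fix $\Sigma$ and $z$, with $\beta\neq0$. Constants may depend on them and on the response family considered. The Appendix shows that
$$
w_k(u_j)\asymp e^{-|j|/s^2}c_{kj},\qquad c_{kj}=(1+|j|)^{\nu_k}\exp\{\mathrm{sgn}(j)\,m\sqrt{2|j|}/s^2\},\qquad \nu_k=\frac{s^{-2}+k-1}2 . \tag{18}
$$
The ratio of successive $c_{kj}$ tends to one as $|j|\to\infty$. Hence a sum of their powers against a geometrically increasing factor has the order of its last term. Against a geometrically decreasing factor it has the order of its first term.

### 5.1 Gaussian and exponential data

For a normal response, $a_j\asymp(1+|j|)^{-1/2}$. Then (8) and (18) give
$$
\Delta_k\asymp\begin{cases}\sqrt\varepsilon,& s^2<2,\\ \varepsilon^{1/s^2}J^{\nu_k-1/2}\exp(|m|\sqrt{2J}/s^2),& s^2>2.\end{cases}
$$
For an exponential response, $a_j\asymp\min(1,e^j)$. The rate is again $\sqrt\varepsilon$ for $s^2<2$, and it is $\varepsilon^{1/s^2}J^{\nu_k}\exp(m\sqrt{2J}/s^2)$ for $s^2>2$. The threshold is the point at which the likelihood ratio of $N(m,s^2)$ to $N(0,1)$ stops being square integrable.

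Three nodes suffice for the slow regime. Let $X_1$ be the parent of the cause $X_2$, with $\mathrm{corr}(Z_1,Z_2)=0.9$, and let $Z=2Z_2-2Z_1+e$ with $\mathrm{var}(e)=0.2$. Then $s^2=4.2$. If the margins are known to be normal, regression estimates $M(x)$ at rate $n^{-1/2}$. If they are normal but this is not known, the optimal rate in the sense of Theorem 3 is $n^{-5/21+o(1)}$. By Theorem 3(ii), assuming $f_y$ infinitely differentiable does not help.

### 5.2 Data with a bounded moment

Let $0<q<\infty$, and take $\Lambda$ so large that $\mathcal P(\Lambda)$ contains a law with the given $\Sigma$ and $z$. Consider all laws in $\mathcal P(2\Lambda)$ with this $\Sigma$ and $z$ and with $E|Y|^q\le1$. The *minimax error* is the infimum of the bounds that an estimator can guarantee over this class with probability at least $1-\delta$. Put
$$
\kappa=\frac1{s^2}-\frac1q,\qquad \theta=\max\Big(\frac12-\frac1q,\,0\Big).
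$$

**Corollary 2.** *Let $\varepsilon\le\varepsilon_0$. If $\kappa>0$, the minimax error is of order $R_0$ for $M(x)$ and of order $R_1+\varepsilon^{\gamma/(2\gamma+1)}$ for $\mathrm{CE}(x)$, where*
$$
R_k=\begin{cases}\sqrt\varepsilon,&\kappa>1/2,\\ \varepsilon^\kappa J^{\nu_k+\omega}\exp(|m|\sqrt{2J}/s^2),&0<\kappa\le1/2.\end{cases}
$$
*Here $\omega=0$ if $\kappa<1/2$. At $\kappa=1/2$ we have $\omega=\theta/2$ if $m\ne0$, and $\omega=\theta$ if $m=0$. The estimators (7) attain these orders without knowledge of $q$, $\Sigma$ or $z$. If $\kappa\le0$, the minimax error for $\mathrm{CE}(x)$ is infinite.*

*Proof.* The competitor in Theorem 3 at most doubles $E|Y|^q$, and $\Delta_k$ and $\Psi$ scale linearly with $Y$. By Theorems 2 and 3 it therefore suffices to find the orders of $\sup\Delta_k$ and $\sup\Psi$ over the class.

Let $y_j=e^{-|j|/q}a_j$. By monotonicity, $|Q|\ge|Q(u_j)|$ on one of $I_{j-1}$ and $I_j$. So $\sum_je^{-|j|}|Q(u_j)|^q\le CE|Y|^q$, and $\|y\|_q\le C$ on the class.

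Conversely, given a positive sequence $y$, let $Q$ be piecewise linear with $Q(1/2)=0$ and increments $a_j=e^{|j|/q}y_j$. On $I_j$ we have $e^{-|j|/q}|Q|\le\sum_le^{-|j-l|/q}y_l$. Young's inequality for $q\ge1$, or subadditivity for $q<1$, gives $E|Y|^q\le C\|y\|_q^q$. Up to constants, we may thus maximize over the unit ball of $\ell_q$.

By (18), $b_{kj}\asymp y_je^{-\kappa|j|}c_{kj}$. Suppose $\kappa>0$. Then (A3) holds by Theorem 1, and $\sup\Psi\asymp1$. A diagonal map from $\ell_q$ to $\ell_2$ has norm equal to the $\ell_{1/\theta}$ norm of its diagonal, with $1/0=\infty$. This follows from Hölder's inequality for $q>2$ and from $\|y\|_2\le\|y\|_q$ for $q\le2$. Hence
$$
\sup\sqrt{\varepsilon V_k}\asymp\sqrt\varepsilon\,\big\|(e^{(1/2-\kappa)|j|}c_{kj})_{|j|\le J}\big\|_{1/\theta}. \tag{19}
$$
The tail sum in (8) is at most $C\varepsilon^\kappa\max_\pm c_{k,\pm\lfloor J\rfloor}$, which is bounded by a multiple of (19). It remains to evaluate (19).

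For $\kappa>1/2$ the norm is of order one. For $\kappa<1/2$ it has the order of its larger end term. For $\kappa=1/2$ we have $\nu_k=(1/q-1/2+k)/2$. If $\theta=0$, then $\nu_k\ge0$ and an end term is again largest. If $\theta>0$ and $m\neq0$, use
$$
\sum_{1\le j\le J}j^ae^{b\sqrt j}\asymp J^{a+1/2}e^{b\sqrt J}\qquad(b>0).
$$
If $\theta>0$ and $m=0$, use $\sum_{1\le j\le J}j^a\asymp J^{a+1}$ with $a=\nu_k/\theta\ge-1/2$. In every case (19) is of order $R_k$.

If $\kappa\le0$, choose an index $j$ with $jm\ge0$. Take $y_j=c$, and take the other coordinates so small that $Y$ is bounded and $E|Y|^q\le1/2$. Then $\Psi\ge cb_{1j}\ge c(1+|j|)^{\nu_1}$. This is unbounded in $j$, and so is $\Gamma$. ∎

For $s=1$ and $m=0$ we have $M(x)=EY$. With $1<q\le2$, the corollary then returns the rate $\varepsilon^{1-1/q}$ known for the ordinary mean (see Devroye et al., 2016).

### 5.3 Unknown causal graph

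Suppose that $G$ has maximal degree at most $d$, and that its equivalence class is recovered with probability at least $1-\delta'$, for instance by the rank PC algorithm of Harris and Drton (2013). Fix one intervention value for each cause. The true class contains at most $2^dp^2$ triples of cause, response and parent set, and we assume (A1)–(A3) for each of them.

Apply (7) with $\delta/(2^dp^2)$ in place of $\delta$. By a union bound, the inequalities of Theorem 2 hold for all triples simultaneously with probability at least $1-\delta-\delta'$, now with $\varepsilon\asymp\log(p/\delta)/n$. The true triples are not random, so the same data may be used for the graph and for the effects.

## 6 Conclusion

The nonparanormal causal effect is a single integral of the distribution function of the response, and it requires no derivative of the response transformation. A winsorized sample version of this integral is optimal up to constants at each distribution in $\mathcal P(\Lambda)$. This holds for the interventional mean, and for the causal effect once $|\beta|\ge\sqrt h$. Strong confounding moves the response under intervention into tails that an observational sample rarely visits, and the first term of (8) measures the resulting loss.

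The error bounds are pointwise in $x$, and their constants have not been optimized. They assume continuous margins, adjustment sets of bounded size and, for the causal effect, a known smoothness $\gamma$. Theorem 1 also covers discrete responses, but estimation in that case needs a correlation estimator that allows for ties.

## Appendix: derivation of equation (18)

Let $t_j=\Phi^{-1}(u_j)$. By (10), $e^{-t_j^2/2}\asymp(1+|j|)^{1/2}e^{-|j|}$. Hence $t_j^2=2|j|-\log(1+|j|)+O(1)$, and $t_j=\mathrm{sgn}(j)\sqrt{2|j|}+O(1)$. It follows that
$$
w_1(u_j)\asymp\big(e^{-t_j^2/2}\big)^{1/s^2}e^{mt_j/s^2}\asymp e^{-|j|/s^2}(1+|j|)^{1/(2s^2)}\exp\{\mathrm{sgn}(j)\,m\sqrt{2|j|}/s^2\}.
$$
By (10) again, $w_0(u_j)\asymp(1+|j|)^{-1/2}w_1(u_j)$.
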